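\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of the feasible central limit theorem\\ for batch adaptive experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

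\begin{document}
\maketitle

\begin{abstract}
Li and Owen proved that a cross-fitted estimator pooling all batches of an adaptive experiment is asymptotically equivalent to an oracle computed on a non-adaptive experiment, and is asymptotically normal. We give a short, self-contained proof under the same assumptions. It rests on one second moment lemma, together with the law of large numbers and the central limit theorem for i.i.d.\ variables. The oracle needs no separate analysis. The argument also identifies a bias term whose negligibility is necessary and sufficient for oracle equivalence. We add short proofs of their companion results, that pooling dominates aggregation and that the learned propensity scores converge at rate $O_p(N^{-1/4})$.
\end{abstract}

\section{Introduction}

An experimenter who enrolls subjects in batches can let early outcomes determine later treatment probabilities. For example, the allocation of \citet{neyman} depends on outcome variances, which a first batch can estimate. The price is dependence between batches. This dependence is hardest to handle when the final estimator pools all batches and plugs in nuisance functions fitted by machine learning.

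\citet{lo}, hereafter LO, solve this problem by splitting the subjects into folds before treatment is assigned. Their Theorem 4.1 shows that the pooled estimator then behaves like an oracle that knows the nuisance functions and faces no adaptivity. (We use the numbering of their September 2023 preprint.) They identify this extension of double machine learning as their primary technical contribution, and our main purpose is to give it a simpler proof.

The original proof, in their Appendices C.1 and C.5, first derives a central limit theorem (CLT) for the oracle from Lyapunov's theorem. It then links the feasible estimator to the oracle through an intermediate estimator. This produces eight random factors to bound, the last of which is split into three further terms. Two observations remove most of that work.
\begin{enumerate}
\item The oracle is a special case of the feasible estimator. A single linear expansion, around a score that does not depend on the sample size, therefore covers both.
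\item The adaptive and non-adaptive experiments can be coupled so that they treat only a vanishing fraction of subjects differently. Given the moment bounds, this alone makes the variance due to adaptivity negligible, whether or not the fitted score is close to the true one. Only a conditional mean remains, and it is an explicit product of two errors.
\end{enumerate}

After fixing notation in Section~\ref{sec:setup}, we define the oracle in Section~\ref{sec:oracle}. Section~\ref{sec:feasible} states the main theorem and the lemma behind it. The complete proof is in Appendices~\ref{pf:lemma} and~\ref{pf:main}. The other two theorems of LO are not needed for it, but they also have short proofs. Section~\ref{sec:oracle} treats the comparison of pooling with aggregation. Section~\ref{sec:design} treats the convergence of the learned design, where one tangent inequality replaces their consistency and peeling arguments.

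\subsection{Related work}

\citet{hhk} studied pooled estimation with two batches and discrete covariates. \citet{kato} and \citet{cook} obtain martingale CLTs for estimators that weight each subject by its own assignment probability. \citet{zvdl} weight by the average propensity, as pooling does, and use entropy conditions in place of cross-fitting. \citet{lsl} give efficiency bounds in terms of that average. The split design of LO has been carried over to data annotation by \citet{ngz} and \citet{chae}. The latter separate drift from fluctuation and use conditional independence within a batch, as we do. Those two papers concern particular scores. We know of no proof of the general theorem other than that of LO.

The individual tools below are not new. Conditioning on the training sample and expanding the mean score by Taylor's theorem come from \citet{dml}. From LO we take the coupling by shared uniform variables, the use of the H\"older and Cauchy--Schwarz inequalities on the switched subjects, and the mixing step that restores a budget constraint. Our contribution is the shorter route through them. The tangent argument of Section~\ref{sec:design} is of a kind familiar in perturbation analysis \citep{bs} and in learning with nuisance parameters \citep{fs}. None of our proofs uses a result of LO.

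\section{Setup and notation}
\label{sec:setup}

There are $T\ge2$ batches, with $T$ fixed. Batch $t$ has $N_t$ subjects, and $N=\sum_tN_t$. Subject $i$ of batch $t$ has covariates $X_{ti}$ and potential outcomes $Y_{ti}(0),Y_{ti}(1)$. Put $W_{ti}(z)=(X_{ti},z,Y_{ti}(z))$. Under treatment $Z_{ti}\in\{0,1\}$ we observe $W_{ti}=W_{ti}(Z_{ti})$.

\begin{assumption}[Sampling]
\label{as:dgp}
The vectors $S_{ti}=(X_{ti},Y_{ti}(0),Y_{ti}(1))$ are i.i.d. The variables $U_{ti}$ used for randomization are i.i.d.\ uniform on $(0,1)$ and independent of these vectors. Also $N_t/N\to\kappa_t\in(0,1)$.
\end{assumption}

A propensity is a measurable function of the covariates with values in $[0,1]$, and $\cF_\gamma$ is the set of propensities with values in $[\gamma,1-\gamma]$. Let $P^X$ be the law of $X$ and let $P_e$ be the law of $W(\mathbf 1\{U\le e(X)\})$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{2,P}$ for the $L^2(P)$ norm, $v^{\otimes2}=vv^\top$, and
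\[
Ph=\int h\,dP,\qquad \Delta h(x)=\E[h(W(1))-h(W(0))\mid X=x].
\]
In these operations, any estimate that enters $h$ is held fixed.

\subsection{Estimands and scores}

\begin{assumption}[Identification]
\label{as:id}
The score has the form $s(w;\theta,\nu,e)=s_a(w;\nu,e)\theta+s_b(w;\nu,e)\in\mathbb R^p$, where $\nu$ ranges over a convex set $\mathcal N$ and $e$ over $\cF_\gamma$, for some $\gamma\in[0,1/2)$. The estimand $\theta_0\in\mathbb R^p$ and the nuisance parameter $\nu_0\in\mathcal N$ satisfy
\begin{equation}
\label{eq:id}
P_e\,s(\cdot\,;\theta_0,\nu_0,e')=0\qquad\text{for all }e,e'\in\cF_\gamma .
\end{equation}
\end{assumption}

For a pair $\eta=(\nu,e)$ we abbreviate $s_\eta=s(\cdot\,;\theta_0,\nu,e)$ and $a_\eta=s_a(\cdot\,;\nu,e)$.

\begin{example}
Let $\tau_0(x)=\E[Y(1)-Y(0)\mid X=x]$. The average treatment effect $\E\tau_0(X)$ is identified by the augmented inverse propensity weighting (AIPW) score
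\[
m(1,X)-m(0,X)+\frac{Z(Y-m(1,X))}{e(X)}-\frac{(1-Z)(Y-m(0,X))}{1-e(X)}-\theta,
\]
where $\nu=m$ has true value $\E[Y(z)\mid X=x]$. The second example of LO is the efficient score (EPL) in the partially linear model $\tau_0(x)=\psi(x)^\top\theta_0$.
\end{example}

\section{Oracle pooled estimation (non-adaptive)}
\label{sec:oracle}

Nonrandom propensities $e_1,\dots,e_T\in\cF_\gamma$ define a non-adaptive experiment through
\begin{equation}
\label{eq:coupling}
\tilde Z_{ti}=\mathbf 1\{U_{ti}\le e_t(X_{ti})\},\qquad \tilde W_{ti}=W_{ti}(\tilde Z_{ti})\sim P_t:=P_{e_t}.
\end{equation}
The mixture propensities $e_{0,N}=\sum_t(N_t/N)e_t$ and $e_0=\sum_t\kappa_te_t$ lie in $\cF_\gamma$ and induce the laws
\begin{equation}
\label{eq:mix}
P_{0,N}=\sum_t\frac{N_t}{N}P_t,\qquad P_0=\sum_t\kappa_tP_t .
\end{equation}
Set $\eta_N=(\nu_0,e_{0,N})$ and $\eta_0=(\nu_0,e_0)$. The oracle $\hat\theta^*$ solves the linear equation $\sum_{t,i}s(\tilde W_{ti};\theta,\eta_N)=0$. The limiting covariance will be
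\[
V_0=J^{-1}\bigl(P_0s_{\eta_0}^{\otimes2}\bigr)J^{-\top},\qquad J=P_0a_{\eta_0}.
\]
LO omit the transpose, which makes no difference in their examples, where $J$ is symmetric.

In those examples $V_0=V(e_0)$, where $V$ is one of
\begin{align*}
V_{\rm AIPW}(e)&=\E\Bigl[\frac{v_0(1,X)}{e(X)}+\frac{v_0(0,X)}{1-e(X)}+(\tau_0(X)-\theta_0)^2\Bigr],\\
V_{\rm EPL}(e)&=\Bigl(\E\bigl[\ell\bigl(e(X);v_0(0,X),v_0(1,X)\bigr)\,\psi(X)^{\otimes2}\bigr]\Bigr)^{-1}.
\end{align*}
Here $v_0(z,x)=\operatorname{Var}(Y(z)\mid X=x)$, assumed positive for EPL, and $\ell(u;a,b)=u(1-u)/\{au+b(1-u)\}$. The best linear aggregate of single batch estimates has covariance $V^{\rm LA}=(\sum_t\kappa_tV(e_t)^{-1})^{-1}$.

\begin{proposition}[Pooling versus aggregation; LO, Theorem 3.1]
\label{prop:pool}
In both examples, if each $V(e_t)$ is finite and invertible, then $V(e_0)\preceq V^{\rm LA}$.
\end{proposition}
\begin{proof}
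See Appendix~\ref{pf:pool}.
\end{proof}

\section{Feasible pooled estimation with adaptive batches}
\label{sec:feasible}

Fix a number of folds $K$. Partition each batch $t$ into nonrandom \emph{cells} $\cI_{t,1},\dots,\cI_{t,K}$ whose sizes satisfy $|n_{t,k}-N_t/K|\le1$. Fold $k$ consists of the cells $(1,k),\dots,(T,k)$. For a function $g$ of the covariates, let
\[
\|g\|_{t,k}^2=\frac1{n_{t,k}}\sum_{i\in\cI_{t,k}}\|g(X_{ti})\|^2 .
\]

\begin{definition}
In a \textbf{convergent split batch adaptive experiment} (CSBAE), the treatments in cell $(t,k)$ are $Z_{ti}=\mathbf 1\{U_{ti}\le\hat e_t^{(k)}(X_{ti})\}$. The propensity $\hat e_t^{(k)}$ is determined by the covariates in that cell and the observations in earlier cells of fold $k$. For some nonrandom $e_1,\dots,e_T$,
\begin{equation}
\label{eq:rate}
\|\hat e_t^{(k)}-e_t\|_{t,k}=O_p(N^{-1/4})\qquad\text{for all }t,k.
\end{equation}
\end{definition}

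Let $\hat\eta_k$ be an estimate of $\eta_N$ computed from the observations outside fold $k$. The feasible estimator $\hat\theta$ solves
\[
\sum_{t,k}\sum_{i\in\cI_{t,k}}s(W_{ti};\theta,\hat\eta_k)=0 .
\]
The following conditions are those of Assumption 4.1 of LO, regrouped by their role in the proof.

\begin{assumption}[Score properties and rates]
\label{as:dml}
Assumptions~\ref{as:dgp} and~\ref{as:id} hold, and the data come from a CSBAE with $e_1,\dots,e_T\in\cF_\gamma$. There are $q>2$, $C<\infty$, $\delta_N\to0$ and nonrandom sets $\cT_N\subseteq\mathcal N\times\cF_\gamma$, with $\eta_N\in\cT_N$ and $\Pr(\hat\eta_k\in\cT_N)\to1$ for each $k$, such that the following hold for large $N$.
\begin{enumerate}
\item[(A1)] $J$ is invertible and $P_0\|s_{\eta_0}\|^2<\infty$.
\item[(A2)] For $\eta\in\cT_N$, both $(h,h_0)=(a_\eta,a_{\eta_0})$ and $(h,h_0)=(s_\eta,s_{\eta_0})$ satisfy
\begin{equation}
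\label{eq:h}
\|h-h_0\|_{2,P_0}\le\delta_N,\qquad \E\|h(W(z))\|^q\le C^q\quad(z=0,1).
\end{equation}
\item[(A3)] For $\eta\in\cT_N$, the map $\varphi(\lambda)=P_{0,N}\,s_{\eta_N+\lambda(\eta-\eta_N)}$ is twice continuously differentiable on $[0,1]$. Both $\|\varphi'(0)\|$ and $\sup_{0<\lambda<1}\|\varphi''(\lambda)\|$ are at most $\delta_NN^{-1/2}$.
\item[(A4)] For every $e\in\cF_\gamma$ we have $\Delta s_{(\nu_0,e)}=0$ almost surely. With $\mu_{z,\eta}(x)=\E[s_\eta(W(z))\mid X=x]$,
\begin{equation}
\label{eq:mu}
\|\mu_{z,\hat\eta_k}-\mu_{z,\eta_N}\|_{t,k}=o_p(N^{-1/4})\qquad\text{for all }z,t,k.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{theorem}[Feasible CLT; LO, Theorem 4.1]
\label{thm:main}
Suppose Assumption~\ref{as:dml} holds. Let $\hat\theta^*$ be the oracle on the non-adaptive experiment~\eqref{eq:coupling} built from the same $S_{ti}$ and $U_{ti}$. Then both estimators exist with probability tending to one, and
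\[
\hat\theta=\hat\theta^*+o_p(N^{-1/2}),\qquad \sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,V_0).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

The proof applies the next lemma once to $a_\eta$ and once to $s_\eta$. Write $d_{ti}=\hat e_t^{(k)}(X_{ti})-e_t(X_{ti})$ for the design error of subject $i\in\cI_{t,k}$.

\begin{lemma}[Replacement within a cell]
\label{lem:cell}
Fix a cell $(t,k)$, and assume only $\|\hat e_t^{(k)}-e_t\|_{t,k}=o_p(1)$ in place of~\eqref{eq:rate}. Let $h_0$ be nonrandom. Let $h$ be determined by the observations outside fold $k$, and suppose every realization of $h$ satisfies~\eqref{eq:h}. Then $\Sigma=\sum_{i\in\cI_{t,k}}\{h(W_{ti})-h_0(\tilde W_{ti})\}$ satisfies
\begin{enumerate}
\item[(i)] $\Sigma=o_p(N)$, and
\item[(ii)] $\Sigma=\sum_{i\in\cI_{t,k}}\{P_t(h-h_0)+d_{ti}\,\Delta h(X_{ti})\}+o_p(\sqrt N)$.
\end{enumerate}
\end{lemma}
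\begin{proof}
See Appendix~\ref{pf:lemma}.
\end{proof}

The lemma needs no convergence rates. They enter only through the bias
\begin{equation}
\label{eq:B}
B_N=\frac1N\sum_{t,k}\sum_{i\in\cI_{t,k}}\bigl\{P_ts_{\hat\eta_k}+d_{ti}\,\Delta s_{\hat\eta_k}(X_{ti})\bigr\}.
\end{equation}
Its first part is the usual bias of double machine learning. Its second part is the design error times a nuisance error.

\begin{corollary}[Criterion for oracle equivalence]
\label{cor:iff}
In Assumption~\ref{as:dml}, drop (A3) and (A4) and weaken the rate in~\eqref{eq:rate} to $o_p(1)$. Then $\hat\theta=\hat\theta^*+o_p(N^{-1/2})$ if and only if $B_N=o_p(N^{-1/2})$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:iff}.
\end{proof}

\begin{example}
The $o_p$ in~\eqref{eq:mu} cannot be replaced by $O_p$. Take the AIPW score, standard normal potential outcomes independent of $X$, $e_t=1/2$, and $\hat e_t^{(k)}=1/2+N^{-1/4}$. Let $\hat\eta_k$ have $m(1,\cdot)=N^{-1/4}$, $m(0,\cdot)=0$ and $e=1/2$. The norms in~\eqref{eq:mu} equal $N^{-1/4}$, and the other conditions hold with $\cT_N=\{\eta_N,\hat\eta_1\}$. Here $P_ts_{\hat\eta_k}=0$ and $\Delta s_{\hat\eta_k}=-2N^{-1/4}$, so $\sqrt NB_N=-2$.
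\end{example}

\section{Learning the optimal propensity score}
\label{sec:design}

We now turn to the procedure by which LO obtain the rate~\eqref{eq:rate}.

\subsection{A generic rate}

Let $Q_n$ be the empirical distribution of $n$ i.i.d.\ draws from a covariate law $Q$. Given a class $\cE\subseteq\cF_0$ and budgets $m_L\le m_H$, put
\[
\cE_*=\{e\in\cE:m_L\le Qe\le m_H\},\qquad \cE_n=\{e\in\cE:m_L\le Q_ne\le m_H\}.
\]
For a nuisance function $\xi$ with estimate $\hat\xi$, define the information matrices $M(e)=Qf(e,\xi)$ and $\hat M(e)=Q_nf(e,\hat\xi)$. A design is judged by a scalar criterion $\Psi$ of its information matrix. The conditions below are implied by those of Lemma 5.2 of LO. Primes on $f$ denote derivatives in its first argument, and $\mathsf N$ denotes a covering number.

\begin{assumption}[Design problem]
\label{as:design}
\leavevmode
\begin{enumerate}
\item[(D1)] $\xi$ and $\hat\xi$ take values in a compact Euclidean set $\Xi$. On $[0,1]\times\Xi$ we have $f\succeq0$, $f''\preceq0$ and $\tr f''\le-c<0$, and $f$ has a $C^2$ extension to a neighborhood. Some $e\in\cE_*$ has $M(e)\succ0$.
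\item[(D2)] $\cE$ is convex and closed in $L^2(Q)$, and $\int_0^1\sqrt{\log\mathsf N(\epsilon,\cE,L^2(Q_n))}\,d\epsilon\le C$ almost surely for all $n$. There are $e_L,e_H\in\cE$ with $Qe_L>m_L$ and $Qe_H<m_H$.
\item[(D3)] $\Psi$ is a concave, continuous, nondecreasing map from positive semidefinite matrices to $\mathbb R\cup\{-\infty\}$. On positive definite matrices it is $C^2$, has positive definite gradient, and exceeds its value at every singular matrix.
\end{enumerate}
\end{assumption}

\begin{proposition}[Generic rate; LO, Lemma 5.2]
\label{prop:design}
Under Assumption~\ref{as:design}, $\Psi\circ M$ has a $Q$-almost surely unique maximizer $e^*$ over $\cE_*$, and $\cE_n$ is nonempty with probability tending to one. Suppose $\|\hat\xi-\xi\|_{2,Q_n}=O_p(\alpha_n)$ with $\alpha_n\to0$. If $\hat e\in\cE_n$ maximizes $\Psi\circ\hat M$ over $\cE_n$, exactly or to within $O_p(n^{-1/2})$, then
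\[
\|\hat e-e^*\|_{2,Q_n}+\|\hat e-e^*\|_{2,Q}=O_p(n^{-1/4}+\alpha_n).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:design}.
\end{proof}

By continuity, an exact maximizer exists whenever the vectors $(e(X_1),\dots,e(X_n))$, $e\in\cE_n$, form a nonempty compact set, as LO take them to do in their proof.

\subsection{Application to batch adaptive designs}

Fix a cell $(t,k)$ with $t\ge2$, take $Q=P^X$, and let $V$ be $V_{\rm AIPW}$ or $V_{\rm EPL}$. Put $e_{0:t}=\sum_{j\le t}\kappa_je_j/\sum_{j\le t}\kappa_j$. The target $e_t^*$ maximizes $\Psi(V(e_{0:t})^{-1})$ over $e_t\in\cE_*$. Algorithm 1 of LO takes $\hat e_t^{(k)}$ to be an optimizer over $\cE_n$ of the plug-in criterion. That criterion averages over the covariates in the cell. It replaces $\kappa_j$ by $N_j/N$, each earlier $e_j$ by $\hat e_j^{(k)}$, and $v_0$ by an estimate $\hat v$ from earlier cells of fold $k$. For AIPW this amounts to minimizing the two variance terms that involve $e_t$.

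\begin{corollary}[Convergence of the design; cf.\ LO, Theorem 5.1]
\label{cor:design}
Suppose Assumption~\ref{as:dgp}, (D2) and (D3) hold, $N_j/N=\kappa_j+O(N^{-1/4})$ for all $j$, and $\hat e_1^{(k)}=e_1\in\cF_{\epsilon_1}$ with $\epsilon_1>0$. Suppose $v_0$ and $\hat v$ take values in $[c,C]$ with $c>0$. Suppose that $\hat v(z,\cdot)-v_0(z,\cdot)$ for $z=0,1$, and $\hat e_j^{(k)}-e_j$ for $j<t$, are $O_p(N^{-1/4})$ in $L^2(P^X)$. For EPL, let $\psi$ be bounded and contain an intercept, with $\E\psi(X)^{\otimes2}\succ0$. Then $e_t^*$ exists, is almost surely unique, and
\[
\|\hat e_t^{(k)}-e_t^*\|_{t,k}+\|\hat e_t^{(k)}-e_t^*\|_{2,P^X}=O_p(N^{-1/4}).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:batch}.
\end{proof}

\begin{remark}
We have listed conditions that the proof in LO uses implicitly: $\psi$ is bounded and nondegenerate, and the earlier propensities converge in $L^2(P^X)$. The last condition holds by induction on $t$ when every batch after the first is designed this way.
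\end{remark}

\section{Discussion}

In a split experiment with consistent estimates, adaptivity and nuisance estimation can affect the first order behavior of $\hat\theta$ only through the bias~\eqref{eq:B}. This explains the two $N^{-1/4}$ requirements of LO, which bound the two factors in one application of the Cauchy--Schwarz inequality. The same proof allows any other rates in~\eqref{eq:rate} and~\eqref{eq:mu}, provided the design error tends to zero and the product of the two errors is $o_p(N^{-1/2})$.

\appendix

\section{Nonstationary batches}

LO also prove Theorem~\ref{thm:main} when the law $P_t^S$ of $S_{ti}$ depends on $t$. Equation~\eqref{eq:id} is then required within each batch, and the mixture propensities are reweighted by the covariate densities. As in their proof, let $P_t$ be the law of $\tilde W_{ti}$, define $P_{0,N}$ and $P_0$ by~\eqref{eq:mix}, and impose the $q$th moment bounds under $\sum_t\kappa_tP_t^S$. In batch $t$, compute $\Delta h$ and $\mu_{z,\eta}$ under $P_t^S$.

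Lemma~\ref{lem:cell} concerns a single batch, and the proof of Theorem~\ref{thm:main} does not use the form of $e_0,e_{0,N}\in\cF_\gamma$. Both proofs therefore apply after replacing $C$ by $C\max_t\kappa_t^{-1/q}$.

\section{A technical lemma}

This standard fact is used only for Proposition~\ref{prop:design}. We adopt the usual measurability conventions for suprema.

\begin{lemma}
\label{lem:dudley}
Let $L(u,x)$ be bounded, and Lipschitz in $u\in[0,1]$ uniformly in $x$. Under (D2), $\sup_{e\in\cE}|(Q_n-Q)L(e(\cdot),\cdot)|=O_p(n^{-1/2})$.
\end{lemma}
\begin{proof}
For a class $\mathcal L$ of functions bounded by $b$, symmetrization and Dudley's inequality \citep[Lemma 2.3.1 and Corollary 2.2.8]{vw} give
\[
\E\sup_{g\in\mathcal L}|(Q_n-Q)g|\le\frac{C'}{\sqrt n}\Bigl(b+\E\int_0^{2b}\sqrt{\log\mathsf N(\epsilon,\mathcal L,L^2(Q_n))}\,d\epsilon\Bigr)
\]
with a universal $C'$. Composition with $L$ multiplies the radius of a cover of $\cE$ by at most the Lipschitz constant, so the integral is bounded.
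\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:pool}: pooling versus aggregation}
\label{pf:pool}

For AIPW, the weights $w_t=\kappa_tV^{\rm LA}/V(e_t)$ sum to one, and $V^{\rm LA}=\sum_tw_t^2V(e_t)/\kappa_t$. For positive $u_t$, Cauchy--Schwarz gives $\sum_tw_t^2/(\kappa_tu_t)\ge1/\sum_t\kappa_tu_t$. Apply this to the three terms of $V_{\rm AIPW}$, with $u_t=e_t(X)$, $1-e_t(X)$ and $1$. The result is $V^{\rm LA}\ge V(e_0)$.

For EPL we follow LO. Since
\begin{equation}
\label{eq:ell}
\partial_u^2\,\ell(u;a,b)=-\frac{2ab}{\{au+b(1-u)\}^3}<0,
\end{equation}
Jensen's inequality gives $V(e_0)^{-1}\succeq\sum_t\kappa_tV(e_t)^{-1}$. \qed

\subsection{Proof of Lemma~\ref{lem:cell}: replacement within a cell}
\label{pf:lemma}

Drop the subscript $t$ on subjects and put $n=n_{t,k}$. Let $\cH$ be generated by the pairs $(S,U)$ of all subjects outside the cell, and let $\cG$ be generated by $\cH$ and the covariates in the cell. The observations of a fold up to any batch are functions of that fold's pairs up to that batch. Hence $h$ is $\cH$-measurable and every $d_i$ is $\cG$-measurable. Given either $\sigma$-algebra, the pairs $(S_i,U_i)$ in the cell are independent, and $U_i$ is uniform and independent of $S_i$. The vector $S_i$ has its original law given $\cH$, and given $\cG$ it has its conditional law given $X_i$.

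Write $\Sigma=\sum_i(R_i+D_i)$, where
\[
R_i=(h-h_0)(\tilde W_i),\qquad D_i=(Z_i-\tilde Z_i)\{h(W_i(1))-h(W_i(0))\}.
\]
Since $\kappa_tP_t\le P_0$, we have $\E\|R_i\|^2\le\delta_N^2/\kappa_t$. Since $\Pr(Z_i\ne\tilde Z_i\mid\cG)=|d_i|$, H\"older's inequality for the average $n^{-1}\sum_i\E$ gives
\[
\frac1n\sum_i\E\|D_i\|^2\le(2C)^2\Bigl(\E\,\frac1n\sum_i|d_i|\Bigr)^{1-2/q}.
\]
The right side tends to zero, because $n^{-1}\sum_i|d_i|$ is $o_p(1)$ and bounded by one. Thus
\begin{equation}
\label{eq:small}
\sum_i\E\|R_i\|^2+\sum_i\E\|D_i\|^2=o(N).
\end{equation}
By Cauchy--Schwarz, $\E\|\Sigma\|=o(N)$, which proves (i).

Given $\cH$, the $R_i$ are independent with mean $P_t(h-h_0)$. Given $\cG$, the $D_i$ are independent with means $d_i\,\Delta h(X_i)$. Conditional variances add, so each of $\sum_iR_i$ and $\sum_iD_i$ differs from its conditional mean by a quantity whose mean square is at most the left side of~\eqref{eq:small}. Chebyshev's inequality proves (ii). \qed

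\subsection{Proof of Theorem~\ref{thm:main}: the feasible CLT}
\label{pf:main}

Redefine $\hat\eta_k$ to be $\eta_N$ whenever it falls outside $\cT_N$. This preserves Assumption~\ref{as:dml}, leaves the treatments unchanged, and alters $\hat\theta$ with probability tending to zero. Lemma~\ref{lem:cell} now applies in every cell, both to $(a_{\hat\eta_k},a_{\eta_0})$ and to $(s_{\hat\eta_k},s_{\eta_0})$.

\paragraph{Step 1: expansion.}
By part (i) of the lemma and the law of large numbers in each batch,
\[
\hat J:=\frac1N\sum_{t,k}\sum_{i\in\cI_{t,k}}a_{\hat\eta_k}(W_{ti})=\frac1N\sum_{t,i}a_{\eta_0}(\tilde W_{ti})+o_p(1)=J+o_p(1).
\]
So $\hat J$ is invertible, and $\hat\theta$ exists, with probability tending to one. Linearity of the score gives $\hat J(\hat\theta-\theta_0)=-N^{-1}\sum_{t,k}\sum_{i\in\cI_{t,k}}s_{\hat\eta_k}(W_{ti})$. Since $P_ts_{\eta_0}=0$ by~\eqref{eq:id}, part (ii) yields
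\begin{equation}
\label{eq:expand}
\sqrt N(\hat\theta-\theta_0)=-\hat J^{-1}\bigl\{G_N+\sqrt NB_N+o_p(1)\bigr\},\qquad G_N=\frac1{\sqrt N}\sum_{t,i}s_{\eta_0}(\tilde W_{ti}).
\end{equation}
The $\tilde W_{ti}$ form $T$ independent i.i.d.\ samples, and $s_{\eta_0}$ does not depend on $N$. By the classical CLT, $G_N$ is asymptotically normal with mean zero and covariance $\sum_t\kappa_tP_ts_{\eta_0}^{\otimes2}=P_0s_{\eta_0}^{\otimes2}$.

\paragraph{Step 2: the bias.}
In (A3) we have $\varphi(0)=0$ by~\eqref{eq:id}, so Taylor's theorem gives $\|P_{0,N}s_{\hat\eta_k}\|\le\frac32\delta_NN^{-1/2}$. Also $\|P_ts_{\hat\eta_k}\|\le2C$ by~\eqref{eq:h}, and $|n_{t,k}-N_t/K|\le1$. Therefore
\[
\Bigl\|\sum_tn_{t,k}P_ts_{\hat\eta_k}\Bigr\|\le\frac NK\|P_{0,N}s_{\hat\eta_k}\|+2CT=o(\sqrt N).
\]
Next, $\Delta s_\eta=\mu_{1,\eta}-\mu_{0,\eta}$, and this vanishes at $\eta_N$ by (A4). Hence~\eqref{eq:mu} gives $\|\Delta s_{\hat\eta_k}\|_{t,k}=o_p(N^{-1/4})$. By Cauchy--Schwarz and~\eqref{eq:rate},
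\[
\Bigl\|\sum_{i\in\cI_{t,k}}d_{ti}\,\Delta s_{\hat\eta_k}(X_{ti})\Bigr\|\le n_{t,k}\,\|\hat e_t^{(k)}-e_t\|_{t,k}\,\|\Delta s_{\hat\eta_k}\|_{t,k}=o_p(\sqrt N).
\]
Thus $\sqrt NB_N=o_p(1)$, and~\eqref{eq:expand} becomes
\begin{equation}
\label{eq:linear}
\sqrt N(\hat\theta-\theta_0)=-J^{-1}G_N+o_p(1)\xrightarrow{d}\mathrm N(0,V_0).
\end{equation}

\paragraph{Step 3: the oracle.}
The choices $\hat e_t^{(k)}=e_t$ and $\hat\eta_k=\eta_N$ also satisfy Assumption~\ref{as:dml}, since $\eta_N\in\cT_N$ and the norms in~\eqref{eq:rate} and~\eqref{eq:mu} are then zero. For these choices the feasible estimator is $\hat\theta^*$. So~\eqref{eq:linear} holds for $\hat\theta^*$ with the same $G_N$. Subtracting gives $\sqrt N(\hat\theta-\hat\theta^*)=o_p(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}: criterion for oracle equivalence}
\label{pf:iff}

Step 1 above uses only the retained conditions. It also applies to the oracle, whose bias is zero by~\eqref{eq:id}. Subtracting the two instances of~\eqref{eq:expand} gives $\sqrt N(\hat\theta-\hat\theta^*)=-\hat J^{-1}\sqrt NB_N+o_p(1)$. The claim follows because $\hat J$ has an invertible limit. \qed

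\subsection{Proof of Proposition~\ref{prop:design}: the generic rate}
\label{pf:design}

By (D1), $f$ and $f'$ are bounded and Lipschitz on $[0,1]\times\Xi$. The map $\Psi\circ M$ is concave and continuous in $L^2(Q)$. Its superlevel sets in $\cE_*$ are closed, bounded and convex, hence weakly compact, so a maximizer $e^*$ exists. By (D1) and (D3), $M(e^*)\succ0$.

\paragraph{Step 1: the tangent inequality.}
Put $G=\nabla\Psi(M(e^*))$, $g=\tr\{Gf'(e^*,\xi)\}$ and $c_0=c\lambda_{\min}(G)/4>0$. Then $\tr(Gf'')\le-4c_0$. Concavity of $\Psi$ and Taylor's theorem for $f$ give, for every $e\in\cE$,
\begin{equation}
\label{eq:tangent}
\Psi(M(e))-\Psi(M(e^*))\le\tr\{G(M(e)-M(e^*))\}\le Q[g(e-e^*)]-2c_0\|e-e^*\|_{2,Q}^2 .
\end{equation}
The term $Q[g(e-e^*)]$ is the derivative of $\Psi\circ M$ at $e^*$ toward $e$. By optimality,
\begin{equation}
\label{eq:foc}
Q[g(e-e^*)]\le0\qquad\text{for all }e\in\cE_*.
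\end{equation}
Together with~\eqref{eq:tangent}, this proves uniqueness.

The Lipschitz bound and Chebyshev's inequality give $\hat M(e^*)-M(e^*)=O_p(\beta_n)$, where $\beta_n=\alpha_n+n^{-1/2}$. Both $\Psi$ and $\nabla\Psi$ are Lipschitz near $M(e^*)$. Hence $\hat G=\nabla\Psi(\hat M(e^*))$ and $\hat g=\tr\{\hat Gf'(e^*,\hat\xi)\}$ satisfy $\|\hat G-G\|+\|\hat g-g\|_{2,Q_n}=O_p(\beta_n)$. With probability tending to one, $\lambda_{\min}(\hat G)\ge\lambda_{\min}(G)/2$. The derivation of~\eqref{eq:tangent} then applies with $(\hat M,Q_n,\hat g,c_0)$ in place of $(M,Q,g,2c_0)$. Taking $e=\hat e$ and $r=\|\hat e-e^*\|_{2,Q_n}$, we obtain
\begin{equation}
\label{eq:basic}
c_0r^2\le r\,\|\hat g-g\|_{2,Q_n}+Q_n[g(\hat e-e^*)]+\bigl\{\Psi(\hat M(e^*))-\Psi(\hat M(\hat e))\bigr\}.
\end{equation}

\paragraph{Step 2: the budget constraints.}
Let $\bar Q$ be $Q$ or $Q_n$. For some fixed $\sigma>0$, with probability tending to one, $\bar Qe_L\ge m_L+\sigma$ and $\bar Qe_H\le m_H-\sigma$. Suppose $e\in\cE$ has $\bar Qe=m_L-\epsilon$ with $\epsilon>0$. Mixing in $e_L$ with weight $\epsilon/(\bar Qe_L-\bar Qe)\le\min(1,\epsilon/\sigma)$ gives a member of $\cE$ with mean $m_L$. An excess over $m_H$ is removed in the same way with $e_H$.

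By Lemma~\ref{lem:dudley}, $\sup_{e\in\cE}|(Q_n-Q)e|=O_p(n^{-1/2})$. Hence, with probability tending to one, there are $e^\sharp\in\cE_n$ and $e^\flat\in\cE_*$ with
\[
\|e^\sharp-e^*\|_\infty+\|e^\flat-\hat e\|_\infty=O_p(n^{-1/2}).
\]
In particular $\cE_n$ is nonempty. Lemma~\ref{lem:dudley}, inequality~\eqref{eq:foc} and the near optimality of $\hat e$ now give
\begin{gather*}
Q_n[g(\hat e-e^*)]=Q[g(e^\flat-e^*)]+O_p(n^{-1/2})\le O_p(n^{-1/2}),\\
\Psi(\hat M(\hat e))\ge\Psi(\hat M(e^\sharp))-O_p(n^{-1/2})\ge\Psi(\hat M(e^*))-O_p(n^{-1/2}).
\end{gather*}
So~\eqref{eq:basic} reads $c_0r^2\le r\,O_p(\beta_n)+O_p(n^{-1/2})$, and $r=O_p(n^{-1/4}+\alpha_n)$. Finally, Lemma~\ref{lem:dudley} with $L(u,x)=(u-e^*(x))^2$ gives $\|\hat e-e^*\|_{2,Q}^2=r^2+O_p(n^{-1/2})$. \qed

\subsection{Proof of Corollary~\ref{cor:design}: convergence of the design}
\label{pf:batch}

We use the parametrization of LO. Write $e_{0:t}=\rho+\omega e_t$ with $\omega=\kappa_t/\sum_{j\le t}\kappa_j$. Let $\xi=(v_0(0,\cdot),v_0(1,\cdot),\rho,\omega,\psi)$, with $\psi=1$ for AIPW, and let $\hat\xi$ be its plug-in version. Put $\gamma_0=\min(\kappa_1\epsilon_1,\kappa_t)/2$ and enlarge $C$ if needed. For large $N$, both functions take values in the compact set
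\[
\Xi=\{(a,b,\rho,\omega,\psi):a,b\in[c,C],\ \min(\rho,\omega,1-\rho-\omega)\ge\gamma_0,\ 1\le\|\psi\|\le C\}.
\]
On $[0,1]\times\Xi$, the quantity $u=\rho+\omega e$ lies in $[\gamma_0,1-\gamma_0]$.

For AIPW the scalar $\Psi$ is strictly increasing, so we may instead maximize the mean of $f=3C/\gamma_0-b/u-a/(1-u)$, with the identity as criterion. Here $f>0$ and $f''\le-2c\gamma_0^2$. For EPL take $f=\ell(u;a,b)\psi^{\otimes2}$. By~\eqref{eq:ell}, $f''\preceq0$ and $\tr f''\le-2c^2\gamma_0^2/C^3$. In both cases $M(e)\succ0$ for every $e$. Also $\cE_*$ is nonempty, since by (D2) the interval $\{Qe:e\in\cE\}$ meets $[m_L,m_H]$. Thus (D1) holds.

By hypothesis $\|\hat\xi-\xi\|_{2,P^X}=O_p(N^{-1/4})$. The covariates in cell $(t,k)$ are independent of $\hat\xi$, so Markov's inequality given $\hat\xi$ yields the same rate for $\|\hat\xi-\xi\|_{t,k}$. Apply Proposition~\ref{prop:design} with $n=n_{t,k}$. \qed

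\end{document}
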